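# A SHORT CONVERGENCE PROOF FOR THE TWO-STEP NEWTON METHOD UNDER LIPSCHITZ AND CENTER-LIPSCHITZ CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the semilocal convergence theorem of Argyros and Khattri for the two-step Newton method, which assumes Lipschitz and center-Lipschitz conditions and a sufficiently small first step. Their recurrent functions are replaced by one identity: the ratios of consecutive steps of the majorizing sequence satisfy $p_{k+1}=p_k^2-2L_0/L$. All their conclusions are obtained, under weaker hypotheses. Numerical examples illustrate the difference.

**MSC 2020.** 65J15; 65H10; 47J25; 49M15.

**Keywords.** Two-step Newton method, Banach space, semilocal convergence, majorizing sequence, center-Lipschitz condition, quadratic recurrence.

## 1. INTRODUCTION

Let $\mathcal X$, $\mathcal Y$ be Banach spaces, let $\mathcal D\subseteq\mathcal X$ be convex, and let $\mathcal F:\mathcal D\to\mathcal Y$ be Fréchet-differentiable. We seek a solution $x^\star$ of

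$$\mathcal F(x)=0 \tag{1.1}$$

near a given point $x_0\in\mathcal D$. The standard tool is Newton's method

$$z_0=x_0,\qquad z_{k+1}=z_k-\mathcal F'(z_k)^{-1}\mathcal F(z_k)\quad(k\ge0). \tag{1.2}$$

Taking its steps in pairs, $x_n=z_{2n}$ and $y_n=z_{2n+1}$, gives the two-step Newton method (TSNM)

$$y_n=x_n-\mathcal F'(x_n)^{-1}\mathcal F(x_n),\qquad x_{n+1}=y_n-\mathcal F'(y_n)^{-1}\mathcal F(y_n). \tag{1.3}$$

Both methods are studied under the following conditions (**C**), in which $L_0,L>0$ and $\eta\ge0$:

- (C1) $\mathcal F'(x_0)$ has a bounded inverse;
- (C2) $\|\mathcal F'(x_0)^{-1}\mathcal F(x_0)\|\le\eta$;
- (C3) $\|\mathcal F'(x_0)^{-1}[\mathcal F'(x)-\mathcal F'(x_0)]\|\le L_0\|x-x_0\|$ for all $x\in\mathcal D$;
- (C4) $\|\mathcal F'(x_0)^{-1}[\mathcal F'(x)-\mathcal F'(y)]\|\le L\|x-y\|$ for all $x,y\in\mathcal D$.

One also requires that $\mathcal D$ contain a suitable closed ball $\overline U(x_0,r)$ and that $\eta$ be small. Kantorovich's smallness condition [8] is

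$$L\eta\le\tfrac12. \tag{1.4}$$

Argyros and Hilout developed a technique of recurrent functions [2], which leads for Newton's method to the condition (see [1] and [3, §1])

$$\tfrac18\Big(L+4L_0+\sqrt{L^2+8L_0L}\Big)\eta\le\tfrac12. \tag{1.5}$$

This is weaker than (1.4) when $L_0<L$. Argyros and Khattri [3] applied the technique to (TSNM). Their main theorem [3, Lemma 3] rests on a lemma about majorizing sequences [3, Lemma 1], whose proof compares consecutive members of two infinite families of polynomials. Further criteria for two-step methods appear in [9].

Simplified proofs of Kantorovich's theorem are due to Ortega [10], Ferreira and Svaiter [6], and Argyros and Ren [4]. In [6, 10] the majorizing sequence consists of the Newton iterates of a scalar quadratic polynomial. This corresponds to $L_0=L$ and does not give the finer bounds of [3].

Our proof starts by merging the two majorizing sequences of [3] into one. The ratios $p_k$ of its consecutive steps turn out to satisfy

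$$p_{k+1}=p_k^2-2L_0/L. \tag{1.6}$$

The hypotheses of [3] give $0<p_0\le p_1$. Hence $\{p_k\}$ is non-decreasing, and all the scalar estimates follow from their first instances. No auxiliary polynomial families are needed, and the induction on the iterates is done once, for a single Newton step.

The use of scalar recurrences goes back to Kantorovich; see the survey [5], and see [7] for majorizing sequences under a center-Lipschitz condition. For $L_0=L$, the substitution $h_{k+1}=2/p_k^2$ turns (1.6) into his relation $h_{k+1}=h_k^2/(2(1-h_k)^2)$. The Banach space part of our argument is the classical majorant method, with the induction hypothesis arranged as in [6]. Our contribution is the proof of Lemma 1 by means of (1.6), which we have not found in the literature for $L_0\ne L$.

The proof occupies §2, and §3 contains examples.

## 2. SEMILOCAL CONVERGENCE ANALYSIS FOR (TSNM)

We begin with the majorizing sequences, keeping the notation of [3]. The hypotheses below are implied by those of [3, Lemma 1], as is checked in Remark 4.

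**LEMMA 1.** *Let $L_0,L,\alpha,\phi>0$ and $\eta\ge0$. Put*

$$L_1=\alpha^2L,\qquad L_2=(1+\alpha)L_0,\qquad \phi_2=\frac{2L_1}{L_1+\sqrt{L_1^2+8L_1L_2}}. \tag{2.1}$$

*Suppose that $L_2\eta<1$,*

$$\frac{L\eta}{2(1-L_0\eta)}\le\alpha \tag{2.2}$$

*and*

$$\frac{L_1\eta}{2(1-L_2\eta)}\le\phi\le\phi_2. \tag{2.3}$$

*Then the recursion $t_0=0$, $s_0=\eta$,*

$$t_{n+1}=s_n+\frac{L(s_n-t_n)^2}{2(1-L_0s_n)},\qquad s_{n+1}=t_{n+1}+\frac{L(t_{n+1}-s_n)^2}{2(1-L_0t_{n+1})} \tag{2.4}$$

*has positive denominators, and for all $n\ge0$*

$$0\le t_{n+1}-s_n\le\alpha(s_n-t_n),\qquad 0\le s_{n+1}-t_{n+1}\le\phi(s_n-t_n). \tag{2.5}$$

*Both sequences are non-decreasing and converge to a common limit*

$$t^\star\le t^{\star\star}=\frac{1+\alpha}{1-\phi}\,\eta. \tag{2.6}$$

*Proof.* Put $r_{2n}=t_n$, $r_{2n+1}=s_n$ and $d_k=r_{k+1}-r_k$. Then (2.4) reads

$$r_0=0,\qquad d_0=\eta,\qquad d_{k+1}=\frac{Ld_k^2}{2(1-L_0r_{k+1})}. \tag{2.7}$$

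If $\eta=0$, all terms vanish. Let $\eta>0$, and set

$$p_k=\frac{2(1-L_0r_{k+1})}{Ld_k},\qquad c=\frac{2L_0}{L},\qquad \beta=\frac\phi\alpha.$$

Whenever $d_k$ and $p_k$ are positive, so is $d_{k+1}=d_k/p_k$, and

$$p_{k+1}=\frac{2(1-L_0r_{k+1}-L_0d_{k+1})}{Ld_{k+1}}=p_k^2-c. \tag{2.8}$$

Condition (2.2) says that $p_0\ge1/\alpha$. Thus $d_1\le\alpha\eta$ and $L_0r_2\le L_2\eta$, so the left half of (2.3) gives

$$p_1\ge\frac{2(1-L_2\eta)}{L\alpha\eta}\ge\frac1\beta .$$

Since $\phi_2$ is the positive root of $2L_2t^2+L_1t=L_1$, the right half of (2.3) says that

$$c(1+\alpha)\beta^2+\alpha\beta\le1. \tag{2.9}$$

In particular, $\phi=\alpha\beta<1$. Replace $\alpha,\beta$ in (2.9) by $1/p_0\le\alpha$ and $1/p_1\le\beta$, and multiply by $p_1^2$. The result is $c+(c+p_1)/p_0\le p_1^2$. As $c=p_0^2-p_1$, this is

$$p_0^2+p_0\le p_1^2+p_1,\qquad\text{that is,}\qquad p_0\le p_1 .$$

By (2.8), $0<p_{k-1}\le p_k$ implies $p_k\le p_{k+1}$. So all the $p_k$, the $d_k$ and the denominators in (2.7) are positive, and $\{p_k\}$ is non-decreasing. Therefore

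$$d_{2n+1}=\frac{d_{2n}}{p_{2n}}\le\alpha d_{2n},\qquad d_{2n+2}=\frac{d_{2n+1}}{p_{2n+1}}\le\beta d_{2n+1}\le\phi d_{2n},$$

which is (2.5). Finally, $r_k$ increases to $t^\star=\sum_k d_k\le(1+\alpha)\eta\sum_n\phi^n=t^{\star\star}$. □

Next we record two standard remainder estimates. Write $\mathcal G=\mathcal F'(x_0)^{-1}\mathcal F$. Then $\mathcal G'(x_0)=I$, and $\mathcal G$ has the same zeros and the same Newton iterates as $\mathcal F$.

**LEMMA 2.** *Under conditions* (**C**), *all $u,v\in\mathcal D$ satisfy*

$$\|\mathcal G(v)-\mathcal G(u)-\mathcal G'(u)(v-u)\|\le\tfrac L2\|v-u\|^2, \tag{2.10}$$

$$\|\mathcal G(v)-\mathcal G(u)-(v-u)\|\le\tfrac{L_0}2\big(\|u-x_0\|+\|v-x_0\|\big)\|v-u\|. \tag{2.11}$$

*Proof.* In the identity

$$\mathcal G(v)-\mathcal G(u)-A(v-u)=\int_0^1\big[\mathcal G'((1-\theta)u+\theta v)-A\big](v-u)\,\mathrm d\theta,$$

take $A=\mathcal G'(u)$ and apply (C4), or take $A=I$ and apply (C3) and the triangle inequality. □

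We now prove the theorem of Argyros and Khattri.

**THEOREM 3.** *Let $\mathcal F$ be Fréchet-differentiable on the convex set $\mathcal D$. Assume conditions* (**C**), *the hypotheses of Lemma 1, and $\overline U(x_0,t^\star)\subseteq\mathcal D$. Then the iterates $x_n$, $y_n$ of* (TSNM) *exist, lie in $\overline U(x_0,t^\star)$, and converge to a zero $x^\star\in\overline U(x_0,t^\star)$ of $\mathcal F$. For all $n\ge0$,*

$$\begin{aligned}
\|y_n-x_n\|&\le s_n-t_n, &\qquad \|x_{n+1}-y_n\|&\le t_{n+1}-s_n,\\
\|x_{n+1}-x_n\|&\le t_{n+1}-t_n, & \|y_{n+1}-y_n\|&\le s_{n+1}-s_n,\\
\|x_n-x^\star\|&\le t^\star-t_n, & \|y_n-x^\star\|&\le t^\star-s_n.
\end{aligned} \tag{2.12}$$

*If $R\ge t^\star$ satisfies $\overline U(x_0,R)\subseteq\mathcal D$ and $L_0(t^\star+R)<2$, then $\mathcal F$ has no other zero in $\overline U(x_0,R)$.*

*Proof.* With $r_k$, $d_k$ as in (2.7), we show by induction that the Newton iterate $z_k$ exists and satisfies

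$$\|z_k-x_0\|\le r_k,\qquad \|\mathcal G(z_k)\|\le(1-L_0r_k)d_k. \tag{2.13}$$

For $k=0$ this is (C2). Suppose it holds for $k$. By (C3) and Lemma 1, $\|\mathcal G'(z_k)-I\|\le L_0r_k<1$. The Neumann series shows that $\mathcal G'(z_k)$ is invertible, with $\|\mathcal G'(z_k)^{-1}\|\le1/(1-L_0r_k)$. Hence $z_{k+1}$ exists and $\|z_{k+1}-z_k\|\le d_k$. It follows that $\|z_{k+1}-x_0\|\le r_{k+1}\le t^\star$, so $z_{k+1}\in\mathcal D$. Since $\mathcal G(z_k)+\mathcal G'(z_k)(z_{k+1}-z_k)=0$, (2.10) and (2.7) give

$$\|\mathcal G(z_{k+1})\|\le\tfrac L2d_k^2=(1-L_0r_{k+1})d_{k+1}.$$

This completes the induction.

Adding the bounds on the steps, we get

$$\|z_m-z_k\|\le r_m-r_k\qquad(m\ge k). \tag{2.14}$$

So $\{z_k\}$ is a Cauchy sequence, with a limit $x^\star\in\overline U(x_0,t^\star)$. As $\|\mathcal G(z_k)\|\le d_k\to0$, we have $\mathcal G(x^\star)=0$. The three rows of (2.12) are the cases $m=k+1$, $m=k+2$ and $m\to\infty$ of (2.14).

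If $y^\star\in\overline U(x_0,R)$ is also a zero, then (2.11) gives

$$\|y^\star-x^\star\|\le\tfrac{L_0}2(t^\star+R)\|y^\star-x^\star\|,$$

and so $y^\star=x^\star$. □

**Remark 4.** 1) *Theorem 3 contains the theorem of* [3]. There, $\alpha$ and $\phi$ are required to satisfy (2.2), (2.3) and four further inequalities. Two of them, $\phi\le\phi_1$ and $\eta\le\eta_1$ in the notation of [3], are never needed here. The other two are

$$\eta\le\eta_2=\frac1{L_0+L_2},\qquad \phi\le\phi_3=\frac{2\alpha[1-(L_0+L_2)\eta]}{L\eta}. \tag{2.15}$$

We use them only to obtain the sign conditions of Lemma 1, which [3] leaves implicit.

Let $\eta>0$. The first inequality in (2.15) gives $(L_0+L_2)\eta\le1$, so $L_2\eta<1$. If $\alpha$ were $0$, then $L_0\eta=L_2\eta<1$ would contradict (2.2). Thus $L_1>0$, and (2.3) gives $\phi>0$. Now $0<\phi\le\phi_3$ forces $\alpha>0$. For $\eta=0$, all $t_n$ and $s_n$ vanish, and the proof of Theorem 3 applies with no condition on $\alpha$ and $\phi$.

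2) The following by-product is not needed above. *For $\eta>0$, parameters $\alpha,\phi$ as in Lemma 1 exist if and only if* (1.5) *holds.* Let

$$p_*=\frac{L+\sqrt{L^2+8L_0L}}{2L}$$

be the positive fixed point of $p\mapsto p^2-c$. Condition (1.5) is a rearrangement of $p_0\ge p_*$, which is equivalent to $0<p_0\le p_1$. The proof of Lemma 1 therefore shows that (1.5) is necessary.

Conversely, if $0<p_0\le p_1$, take $\alpha=1/p_0$ and $\phi=1/(p_0p_1)$. Then $L_2\eta=L_0r_2<1$, and (2.2) and the left half of (2.3) are equalities. Reversing the computation that follows (2.9) gives $\phi\le\phi_2$.

3) If (1.5) fails, then (2.4) reaches a non-positive denominator. Otherwise $\{p_k\}$ would be positive and would decrease to a fixed point of $p\mapsto p^2-c$ in $[0,p_*)$, and there is none. So the range of $\eta$ in Lemma 1 cannot be enlarged for the sequences (2.4). The method (TSNM) itself may still converge outside this range.

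## 3. NUMERICAL EXAMPLES

We use the test problem of [3]. Give $\mathbb R^2$ the max-norm, fix $0<a<1$, and let

$$\mathcal F(\xi_1,\xi_2)=(\xi_1^3-a,\ \xi_2^3-a)^T,\qquad x_0=(1,1)^T,\qquad \mathcal D=\overline U(x_0,1-a).$$

Since $\mathcal G'(\xi_1,\xi_2)=\operatorname{diag}(\xi_1^2,\xi_2^2)$, conditions (**C**) hold with

$$\eta=\tfrac{1-a}3,\qquad L_0=3-a,\qquad L=2(2-a).$$

For $a=0.7$, the choice $\alpha=0.17$, $\phi=0.0052$ of [3] satisfies the hypotheses of Lemma 1. It gives $t^{\star\star}\approx0.1176<1-a$, so Theorem 3 applies.

For $a=0.46$ we have $\eta=0.18$, $L_0=2.54$ and $L=3.08$. Condition (1.4) fails, since $L\eta=0.5544$. The hypotheses of [3] fail too: (2.2) requires $\alpha>0.51$, and then $(L_0+L_2)\eta>1.14$, contrary to (2.15). However, $\alpha=0.52$ and $\phi=0.25$ give $L_2\eta<0.7$ and

$$\frac{L\eta}{2(1-L_0\eta)}\approx0.5107,\qquad \frac{L_1\eta}{2(1-L_2\eta)}\approx0.2457,\qquad \phi_2\approx0.2789 .$$

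So Lemma 1 applies, with $t^{\star\star}=0.3648<1-a$. By Theorem 3, (TSNM) converges to $x^\star=(\sqrt[3]{0.46},\sqrt[3]{0.46})^T$, and $R=0.42$ is an admissible radius of uniqueness.

| $k$ | $p_k$ ($a=0.7$) | $d_k$ ($a=0.7$) | $p_k$ ($a=0.46$) | $d_k$ ($a=0.46$) |
|---|---|---|---|---|
| 0 | $5.923$ | $1.00\cdot10^{-1}$ | $1.958$ | $1.80\cdot10^{-1}$ |
| 1 | $33.31$ | $1.69\cdot10^{-2}$ | $2.185$ | $9.19\cdot10^{-2}$ |
| 2 | $1108$ | $5.07\cdot10^{-4}$ | $3.125$ | $4.21\cdot10^{-2}$ |
| 3 | $1.228\cdot10^{6}$ | $4.57\cdot10^{-7}$ | $8.116$ | $1.35\cdot10^{-2}$ |
| 4 | $1.507\cdot10^{12}$ | $3.73\cdot10^{-13}$ | $64.22$ | $1.66\cdot10^{-3}$ |

Table 1. Ratios and step bounds computed from (2.8), where $d_{2n}=s_n-t_n$ and $d_{2n+1}=t_{n+1}-s_n$.

The values of $d_k$ for $a=0.7$ agree with those in [3, Table 1].
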